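# A Sharp Threshold for Rushing Byzantine Workers in One-Round, Dropout-Tolerant Shuffle-Private Sign Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning can pursue privacy and robustness together by aggregating sign vectors through a shuffler. The scheme of Ma *et al.* replaces each sign by noise with probability $\gamma$, calibrated for a single sign, and targets Byzantine fractions below $1-1/(2-\gamma)$. We ask which fraction is achievable when the whole $d$-dimensional vector is protected and the server must follow every coordinate on which the honest workers agree. We consider one-round protocols in which $n$ workers share one randomizer, use $s$ rate-limited shufflers, and remain private whenever $n_0$ of them are honest. The adversary is computationally unbounded and rushing: it sees the shuffled honest messages before sending its own. For standard privacy and failure parameters, $s=n_0^{o(1)}$ and $s\ln n_0/d\to\rho$, we prove that the optimal fraction tends to $1-1/(2-\gamma^*)$, where the binary symmetric channel with crossover probability $\gamma^*/2$ has capacity $\min\{\rho,\ln 2\}$. This holds for any number of messages if $n_0=o(n)$, and for any $n_0\le n$ if each worker sends $o(d)$ messages. In these cases, resisting 40% Byzantine workers with one shuffler takes about $2^{0.35d}$ workers or more.

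**Index Terms**—Federated learning, differential privacy, shuffle model, Byzantine robustness, lower bounds

## 1 Introduction

In federated learning, a server trains a model from updates computed on the workers' own data. The updates can expose that data, and Byzantine workers can falsify them. Shuffling addresses the first danger by hiding who sent each message. It also helps the attacker, since the server can no longer check how a worker spread its messages over the coordinates.

Ma *et al.* [1] combine shuffling with the sign-based method RSA [2] in a scheme called DPBFL. Their robustness condition is that the Byzantine fraction $b$ satisfies

$$b<1-\frac1{2-\gamma},\tag{1}$$

where $\gamma=42\ln(2/\delta)/((n-1)\epsilon^2)$ is the probability of sending noise. This threshold tends to $1/2$ and does not involve the model dimension $d$. However, their privacy theorem concerns one ternary value per worker, whereas an update contains $d$ values.

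We study how far (1) can be pushed when the entire update is protected and the randomizer and analyzer may be redesigned. Our results concern one round, a common randomizer, $s$ shufflers, and a rushing adversary. Write $n_0$ for the number of honest workers needed for privacy. Under the parameter conditions of Section 4.3, we contribute the following.

- We construct an attack that applies to every analyzer and to any number and length of messages. Its cost is bounded in terms of the information leaked by a pool of workers.
- We give a protocol that matches the attack, including the constant. Formula (1) is asymptotically optimal once $\gamma$ is chosen to make the channel capacity per coordinate equal to $s\ln n_0/d$. This requires $s=n_0^{o(1)}$, and either $n_0=o(n)$ or $o(d)$ messages per worker.
- For $n_0\ge d^2$, $n\ge dn_0$ and $s\ln n_0\le d$, we show that the optimal fraction is $\Theta(\sqrt{s\ln n_0/d})$. If privacy is required only when all honest workers take part, we still obtain the barrier $3/11+o(1)$ for $s\le n$ and $s\ln n=o(d)$. Neither result limits the number of messages.

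### 1.1 Related Work

Cheu, Smith and Ullman [3] showed that every noninteractive locally private protocol can be manipulated, increasingly so on large domains. Allouah *et al.* [4] quantified the joint cost of local privacy and robustness in learning. Without privacy, Paz *et al.* [5] proved that majority vote is optimal among binary aggregation rules.

A single-message shuffle protocol is $(\epsilon+\ln n,\delta)$-locally private [6], so local techniques already suggest the order $\sqrt{\ln n/d}$ for one message. This reduction fails for multi-message protocols [7]. Balcer *et al.* [8] and Cheu and Ullman [9] obtained multi-message lower bounds by assuming, as we do, that privacy survives dropouts. Their bounds concern accuracy without manipulation. Cheu and Zhilyaev [10] bounded manipulation of a shuffled histogram protocol. Wang *et al.* [11] gave a general defense aimed at polylogarithmically many attackers.

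The closest work is by Asi *et al.* [12], who explain why many rate-limited shufflers cost much more than one. For unit vectors and $s$ shufflers handling disjoint coordinates, they show that a malicious user can add squared error $\Omega(d/(s\log^2(nd)))$, provided the analyzer sums the messages. Our criterion is coordinatewise rather than Euclidean. For this criterion we remove both the restriction on the analyzer and the restriction on the use of the shufflers, and we find the exact limit.

Several ingredients are borrowed. Our randomizer is a variant of the hypercube mechanism of Bhowmick *et al.* [13]. Making two executions identical by adding their differences is the usual contamination argument [14]. Resampling a hidden structure from its posterior appears in planting arguments such as [15], and our resampling schedule imitates a cross-flow heat exchanger. To our knowledge, the resulting coupling of shuffled views is new.

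### 1.2 Organization

Section 2 collects the tools, and Section 3 defines the model. Section 4 presents the protocol, the attack and the theorems. Section 5 discusses costs and numerical consequences, and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Sign Aggregation

In an iteration of DPBFL, worker $i$ forms $x_i=\mathsf{sign}(\omega_0-\omega_i)\in\{-1,0,1\}^d$ from the global model $\omega_0$ and its local model $\omega_i$. The server updates $\omega_0$ using an estimate $z$ of $\sigma=\sum_{i\in\mathcal H}x_i$, where $\mathcal H$ is the set of honest workers. Condition (1) says that the truthful reports of unanimous honest workers outnumber the Byzantine reports. This aggregation step is our subject.

### 2.2 Differential Privacy and Shuffling

A mechanism is $(\epsilon,\delta)$-differentially private (DP) if its output laws $P,P'$ on neighboring inputs satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$. We use two published results.

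**Fact 1** ([16, Theorem 3.1]). *If $e^{\epsilon_0}\le n_0/(16\ln(2/\delta'))$, then the shuffled outputs of $n_0$ workers running the same $\epsilon_0$-locally private randomizer are $(\epsilon',\delta')$-DP with*

$$\epsilon'=8\sqrt{e^{\epsilon_0}\ln(4/\delta')/n_0}+8e^{\epsilon_0}/n_0 .$$

**Fact 2** ([17, Theorem 3.20]). *For $\delta''>0$, the composition of $s$ mechanisms, each $(\epsilon',\delta')$-DP, is $\big(\epsilon'\sqrt{2s\ln(1/\delta'')}+s\epsilon'(e^{\epsilon'}-1),\ s\delta'+\delta''\big)$-DP.*

### 2.3 Information Measures

Information is measured in nats. The binary symmetric channel with crossover probability $(1-\kappa)/2$ has capacity

$$\psi(\kappa)=\tfrac{1+\kappa}2\ln(1+\kappa)+\tfrac{1-\kappa}2\ln(1-\kappa),\qquad 0\le\kappa\le1 .$$

It satisfies $\kappa^2/2\le\psi(\kappa)\le\kappa^2$. Set $\psi^{-1}(\rho)=1$ for $\rho\ge\ln2$. For $\rho>0$,

$$\inf_{\lambda>0}\frac{\rho+\ln\cosh\lambda}{\lambda}\le\psi^{-1}(\rho).\tag{2}$$

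To see this, take $\tanh\lambda=\psi^{-1}(\rho)$, or let $\lambda\to\infty$ if $\rho\ge\ln 2$.

We also use the Donsker–Varadhan inequality. If $U'$ has the law of $U$ and is independent of $V$, then every bounded $F$ satisfies

$$\mathbb E F(U,V)\le I(U;V)+\ln\mathbb E e^{F(U',V)}.\tag{3}$$

## 3 System Model and Security Model

### 3.1 System Model

There are $n$ workers, of whom $f<n/2$ are Byzantine, and $s\le d$ shufflers. A protocol has three components.

- **Local randomizer.** Every honest worker applies the same algorithm $\mathcal R$ to its input in $\{-1,0,1\}^d$, using independent private coins.
- **Shufflers.** Shuffler $l$ has a finite alphabet and a quota $k_l\ge1$. Every worker, honest or not, submits $k_l$ messages to it, padding with a blank symbol if necessary. The shuffler releases the histogram $M_l$ of the messages. We call $M=(M_1,\dots,M_s)$ the *view*.
- **Analyzer.** An arbitrary randomized algorithm maps the view to $z\in\mathbb R^d$.

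The designer chooses the alphabets and quotas. We write $K=\sum_l k_l$. All parties may read a public random string that is independent of the inputs.

### 3.2 Security Model

**Definition 1 (Privacy).** *A protocol is $(\epsilon,\delta)$-private with crowd size $n_0$ if, for every public string, the view produced by $n_0$ honest workers alone is $(\epsilon,\delta)$-DP under replacement of one worker's entire vector.*

This is the robust shuffle privacy of [8]. By post-processing, it extends to every larger set of honest workers.

The adversary is computationally unbounded. It sees the public string and the view of the honest workers, and then chooses the Byzantine messages. It is weaker than the omniscient adversary customary in Byzantine learning [18], since it sees neither inputs nor authorship.

**Definition 2 (Robustness).** *Let $a$ be an integer with $1\le a\le n-f$. A protocol is $(f,a,\beta)$-robust if, for all honest inputs and every adversary, with probability at least $1-\beta$ we have $\mathsf{sign}(z_j)=\mathsf{sign}(\sigma_j)$ for all $j$ with $|\sigma_j|\ge a$. It tolerates $f$ Byzantine workers if it is $(f,n-f,\beta)$-robust.*

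Tolerance asks only that the server follow coordinates on which all honest workers hold the same nonzero sign. For given $n,n_0,d,s,\epsilon,\delta,\beta$, let $b^*$ be the largest $f/n$ tolerated by a private protocol, or zero if there is none.

## 4 Our Construction

### 4.1 Block Shuffle Protocol for Summation (BSPS)

Let $D=\lceil d/s\rceil$. The protocol has parameters $\eta\in(0,1)$ and an integer $0\le t<D/2$. Define $\gamma$ by

$$1-\gamma=(1-\eta)(1-2t/D).$$

**Algorithm 1. BSPS**

*Local randomizer:*

1. Pad the input with zeros to length $sD$, and replace each zero by an independent uniform sign.
2. Cut the result into $s$ blocks of length $D$, and treat the blocks independently.
3. With probability $\eta$, replace a block by a uniform element of $\{\pm1\}^D$. Otherwise, flip a uniformly chosen set of exactly $t$ of its entries.
4. Send block $l$ to shuffler $l$ as one message.

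*Analyzer:* Add the messages of each shuffler, concatenate the sums, and output the first $d$ entries divided by $1-\gamma$.

The analyzer is the one in [1], so BSPS can replace the summation protocol of DPBFL without changing the update rules.

### 4.2 The Exchange Attack

Fix an arbitrary protocol, its public string, and a coordinate $j$. A *record* is an input in $\{\pm1\}^d$ together with the output of $\mathcal R$ on it. A *pool* consists of $\mathrm{Poisson}(q)$ independent records with uniform inputs. Splitting a pool by the sign of coordinate $j$ gives a *positive batch* and a *negative batch*. These are independent, and each has $\mathrm{Poisson}(q/2)$ records.

The following procedure couples two honest executions with opposite values of $\sigma_j$.

**Algorithm 2. Exchange Coupling With Parameters $q$ and $m$**

1. Draw independent positive batches $A_1,\dots,A_m$ and negative batches $B_1,\dots,B_m$. Let $W^+$ be the records now in $A_1,\dots,A_m$.
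2. For $u=m,\dots,1$, and within this for $v=m,\dots,1$, perform *step* $(u,v)$: draw a fresh pool conditioned on having the same view as $A_v\cup B_u$, and replace $A_v,B_u$ by its positive and negative batches.
3. Let $W^-$ be the records now in $B_1,\dots,B_m$.
4. Bring each of $W^+,W^-$ to exactly $a$ records, by deleting uniformly chosen records or adding fresh ones of the same sign.
5. Add to both the same honestly generated messages of $n-f-a$ workers with input $0$. Output the two views $M^+,M^-$.

If a pool leaks little, a step hands about half of the old positive batch's messages to the new negative batch. The schedule amplifies this effect, so that $W^-$ ends up with nearly all the messages of $W^+$. An adversary who sees one view samples the other from the coupling and supplies the missing messages.

### 4.3 Security Analysis

**Privacy and Accuracy Analysis.** We first state the guarantees of BSPS.

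**Theorem 1.** *For $\epsilon\in(0,1]$ and $\delta\in(0,1)$, BSPS is $(\epsilon,\delta)$-private with crowd size $n_0$ if*

$$D\,\psi(1-2t/D)\le\ln\frac{\eta\, n_0\,\epsilon^2}{2048\,s(D+1)\ln^2(8s/\delta)}.\tag{4}$$

**Theorem 2.** *With probability at least $1-\beta$, whatever the Byzantine workers send, the output of BSPS satisfies*

$$\|z-\sigma\|_\infty\le\frac{f+\sqrt{2n\ln(2d/\beta)}}{1-\gamma}.$$

*Hence BSPS is $(f,a,\beta)$-robust whenever the right side is less than $a$.*

**Attack Analysis.** Let $I_p$ be the mutual information, given the public string, between $p$ independent uniform inputs in $\{\pm1\}^d$ and their view. Define the leakage per worker of a pool by

$$\Lambda(q)=\mathbb E[I_Q]/q,\qquad Q\sim\mathrm{Poisson}(q).$$

The next theorem makes no privacy assumption and involves neither the quotas nor the alphabets.

**Theorem 3.** *There are constants $r_m\le1/\sqrt{2m}$, with $r_2=3/8$, such that the following holds. For every $(f,a,\beta)$-robust protocol of Section 3, every integer $m\ge1$ and every $q>0$,*

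$$(1-2\beta)f\le N\big(\kappa+(1-\kappa)r_m\big)+|N-a|+\sqrt N,\tag{5}$$

*where*

$$N=\frac{mq}2,\qquad \kappa=\psi^{-1}\!\left(\frac{\Lambda(q)+s\ln(q+1)}{d}+\frac{\ln s}{q}\right).$$

Privacy bounds the leakage in two ways.

**Theorem 4.** *If a protocol is $(\epsilon,\delta)$-private with crowd size $n_0$, then*

$$\Lambda(q)\le\epsilon+1+2\delta d+\min\big\{d\,\mathbb P[Q<n_0],\ K\ln(1+n_0/q)\big\}.$$

**Threshold Analysis.** The protocol and the attack meet in our main result.

**Theorem 5.** *In the model of Section 3, let $n\ge n_0\to\infty$ and $s\ln n_0/d\to\rho\in[0,\infty)$. Assume that $\epsilon=\Omega(1)$, $\epsilon=o(d)$ and $\delta,\beta\to0$, and that $s$, $\ln(1/\delta)$ and $\ln(1/\beta)$ are $n_0^{o(1)}$. Then*

$$b^*\longrightarrow1-\frac1{2-\gamma^*},\qquad \gamma^*=1-\psi^{-1}(\rho),$$

*in each of the following cases:*

*(i) $n_0=o(n)$, and the number of messages is unrestricted;*

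*(ii) protocols are restricted to $K\le K_{\max}$, where $s\le K_{\max}=o(d)$.*

*For $\rho>0$, BSPS attains the limit with one message per shuffler.*

In this regime, extra messages and nonlinear decoding do not improve the limit. Neither does raising $\epsilon$ from a constant to any $o(d)$.

The first corollary covers polynomially many workers and shufflers.

**Corollary 1.** *Fix $\epsilon\in(0,1]$, $\beta\in(0,1/2)$ and $c\ge1$, and let $\delta=n_0^{-c}$. If $n_0$ is sufficiently large, $n_0\ge d^2$, $n\ge dn_0$ and $s\ln n_0\le d$, then, with no restriction on the number of messages,*

$$b^*=\Theta\big(\sqrt{s\ln n_0/d}\big).$$

Under these conditions, tolerating a constant fraction takes $\Omega(d/\ln n_0)$ shufflers.

The second corollary needs privacy only for the full set of honest workers. Any protocol that remains private when the Byzantine workers stay silent has this property.

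**Corollary 2.** *Let $n\to\infty$, $s\le n$, $\epsilon+s\ln n=o(d)$ and $\delta,\beta\to0$. If a protocol of Section 3, with any number of messages, is $(\epsilon,\delta)$-private with crowd size $n-f$ and tolerates $f$ Byzantine workers, then $f/n\le3/11+o(1)$.*

## 5 Efficiency Analysis and Comparison

In BSPS, a worker sends fewer than $d+s$ bits and performs $O(d)$ operations. The server performs $O(nd)$ operations. These costs have the same order as those of the summation protocol in [1].

Table 1 evaluates Theorem 5. Its last column is the limiting value of $s\log_2n_0/d$ at which the fraction $b$ becomes tolerable.

**TABLE 1. Resources Required for a Given Byzantine Fraction**

| $b$ | $\gamma^*=(1-2b)/(1-b)$ | $s\log_2 n_0/d$ |
|---|---|---|
| 10% | 0.889 | 0.009 |
| 20% | 0.750 | 0.046 |
| 30% | 0.571 | 0.137 |
| 40% | 0.333 | 0.350 |
| 45% | 0.182 | 0.561 |

The bounds are also informative at finite sizes. The softmax experiments of [1] have $n=1000$ workers and $d=784\times10$ weights. With their $\gamma=0.283$, formula (1) gives about 41.8%.

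Suppose each update travels as one message and must be $(1,10^{-6})$-private as a whole, with $n_0\le1000$ and $\beta=0.01$. Take $a=n-f$, $q=1$ and $m=2a$. Theorem 4 gives $\Lambda(1)+\ln2<9.62$, so $\kappa<0.05$. Theorem 3 then gives

$$0.98f\le0.05a+1.5\sqrt a<97.5 .$$

Thus no such protocol tolerates 10% Byzantine workers. This is consistent with the scalar privacy theorem of [1], and shows that the theorem does not extend to whole updates at the same $\gamma$.

## 6 Conclusion

For one-round sign aggregation with a common randomizer and a rushing adversary, the threshold formula of DPBFL is asymptotically optimal under the conditions of Theorem 5. Its noise level must be set by a capacity constraint of about $\ln n_0$ nats per worker and shuffler.

We have not determined the exact threshold when $n_0=\Theta(n)$ and workers send $\Omega(d)$ messages, although Theorems 3 and 4 still bound it. Our attack is not claimed to be efficient. Non-rushing adversaries, worker-specific randomizers and multi-round training are outside our results.

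## Appendix

### A. Proof of Theorem 1

For every input block, each output has probability between $\eta2^{-D}$ and $1/\binom Dt$. The standard entropy estimate gives $\binom Dt\ge2^De^{-D\psi(1-2t/D)}/(D+1)$. So the block randomizer is $\epsilon_0$-locally private with

$$e^{\epsilon_0}=(D+1)e^{D\psi(1-2t/D)}/\eta .$$

Put $L=\ln(8s/\delta)$, $\delta'=\delta/(2s)$ and $\epsilon'=\epsilon/\sqrt{8sL}$. Condition (4) says that $e^{\epsilon_0}\le n_0\epsilon'^2/(256L)$. Fact 1 therefore applies, and each shuffler's output is $(\epsilon',\delta')$-DP because $\epsilon'/2+\epsilon'^2/(32L)\le\epsilon'$.

The blocks use independent coins. Fact 2 with $\delta''=\delta/2$ gives privacy loss at most $\epsilon/2+2s\epsilon'^2\le\epsilon$ and additive term $\delta$. ∎

### B. Proof of Theorem 2

The honest reports on coordinate $j$ are independent signs with means $(1-\gamma)x_{ij}$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$ all $d$ honest sums are within $\sqrt{2n\ln(2d/\beta)}$ of their means. The Byzantine messages change each sum by at most $f$. Dividing by $1-\gamma$ proves the claim. ∎

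### C. Proof of Theorem 3

For two views, define

$$\Delta(M,M')=\max_l\frac1{k_l}\sum_y\big(M_l(y)-M'_l(y)\big)_+ .$$

We analyze Algorithm 2 for a fixed public string and coordinate $j$. The symbol $\overline{\mathbb E}$ denotes expectation that also averages over the public string and a uniform $j\in[d]$.

**Part 1: The marginals are honest executions.** A step resamples a pair of batches from their conditional law given their joint view. It therefore preserves the joint law of all $2m$ batches. In particular, every step acts on a pool with the original law.

It also follows that $W^+$ and $W^-$ each consist of $\mathrm{Poisson}(N)$ independent records of the appropriate sign. Hence $M^\pm$ is distributed as the view of $n-f$ honest workers, of whom $a$ have uniform inputs conditioned on $x_j=\pm1$ and the rest have input $0$. In these executions $\sigma_j=\pm a$.

**Part 2: Tracking the original messages.** Give every message a *heat* in $[0,1]$. Initially, messages in positive batches have heat $1$, and those in negative batches have heat $0$.

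At a step, let $\theta_l(y)$ be the average heat of the old pool's copies of symbol $y$ in shuffler $l$. Give heat $\theta_l(y)$ to every such copy in the new pool. The two pools have the same view, so the total heat of each symbol in each shuffler is conserved. This total equals the symbol's multiplicity in $W^+$.

For a batch $C$, let $h_l(C)$ be its total heat in shuffler $l$, divided by $k_l$. Let $\widetilde M^\pm$ be the views of $W^\pm$ before resizing. At the end, the negative batches hold at most $\widetilde M^-_l(y)$ units of the heat of $y$. The positive batches hold the remainder, so

$$\Delta(\widetilde M^+,\widetilde M^-)\le\max_l\sum_{v=1}^m h_l(A_v),\tag{6}$$

where the right side is evaluated after the last step.

**Part 3: One step nearly equalizes the heat.** Let

$$Z_{u,v}=\max_l\big(h_l(A_v)-h_l(B_u)\big),$$

evaluated just after step $(u,v)$. We claim that

$$\overline{\mathbb E}Z_{u,v}\le q\kappa/2.\tag{7}$$

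Condition on the pool having $p\ge1$ records. List the new records in uniformly random order. They are then independent records with uniform inputs. Let $X\in\{\pm1\}^{p\times d}$ be their input matrix, $X^{(j)}$ its $j$th column, and $M$ their view.

Independently for each record $i$ and shuffler $l$, choose one of its $k_l$ messages uniformly, and call its symbol $Y_{il}$. Given the records and $\theta$, the conditional mean of $\sum_iX_{ij}\theta_l(Y_{il})$ is $h_l(A_v)-h_l(B_u)$. Put $\phi_{il}=2\theta_l(Y_{il})-1\in[-1,1]$. Since $\mathbb E\sum_iX_{ij}=0$, Jensen's inequality gives

$$2\,\mathbb EZ_{u,v}\le\mathbb E\max_l\sum_iX_{ij}\phi_{il}.$$

The new pool depends on the past only through $M$. Thus $\theta$ is independent of $(X,Y)$ given $M$, and

$$I(X^{(j)};M,Y,\theta)=I(X^{(j)};M,Y).$$

For independent uniform signs $\xi_i$, fixed $\phi$ and $\lambda>0$, bounding the maximum by a sum yields

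$$\mathbb E\exp\Big(\lambda\max_l\sum_i\xi_i\phi_{il}\Big)\le s(\cosh\lambda)^p .$$

Apply (3) with $U=X^{(j)}$ and $V=(M,Y,\theta)$ to obtain

$$2\lambda\,\mathbb EZ_{u,v}\le I(X^{(j)};M,Y)+\ln s+p\ln\cosh\lambda.\tag{8}$$

Next we bound the information in $Y$. Given the records, the $Y_{il}$ are independent, and $Y_{il}=y$ has probability at most $M_l(y)/k_l$. This is $p$ times the probability of $y$ under the distribution $M_l/(pk_l)$. The conditional law of $Y$ therefore has relative entropy at most $ps\ln p$ with respect to a product law determined by $M$ alone. Consequently,

$$I(X;Y\mid M)\le ps\ln p,$$

whatever the quotas are.

The law of $(X,M,Y)$ does not depend on which coordinate is attacked, and the columns of $X$ are independent. After averaging over the public string,

$$\sum_{j=1}^dI(X^{(j)};M,Y)\le I(X;M,Y)\le I_p+ps\ln p .$$

An empty pool has $Z_{u,v}=0$. The Poisson identity

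$$\mathbb E[QF(Q)]=q\,\mathbb EF(Q+1)\tag{9}$$

and Jensen's inequality give $\mathbb E[Q\ln Q]\le q\ln(q+1)$. Averaging (8) over the pool size, the public string and $j$, we get

$$\overline{\mathbb E}Z_{u,v}\le\frac q{2\lambda}\left(\frac{\Lambda(q)+s\ln(q+1)}d+\frac{\ln s}q+\ln\cosh\lambda\right).$$

Now (2) proves (7).

**Part 4: Combining the steps.** Let $w(u,v)$ be the probability that a fair coin shows $u$ heads before it shows $v$ tails. For $u,v\ge1$,

$$w(0,v)=1,\qquad w(u,0)=0,\qquad w(u,v)=\tfrac12\big(w(u-1,v)+w(u,v-1)\big).$$

Define

$$g(u,v)=w(u-1,v)-w(u,v)\ge0,\qquad r_m=\frac1m\sum_{v=1}^mw(m,v).$$

Telescoping in $u$ gives $\sum_{u,v=1}^m g(u,v)=m(1-r_m)$.

Give $A_v$ weight $w(u,v)$ when it has $u$ steps left, and give $B_u$ weight $w(u,v)$ when it has $v$ steps left. Let $\Phi_l$ be the sum, over all batches, of weight times $h_l$. Initially $\Phi_l=\sum_vw(m,v)|A_v|$ for every $l$, and this has mean $Nr_m$. At the end $\Phi_l=\sum_vh_l(A_v)$.

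Just before step $(u,v)$, both participating batches have weight $w(u,v)$. Afterwards $A_v$ has weight $w(u,v)+g(u,v)$, and $B_u$ has weight $w(u,v)-g(u,v)$. Their total heat is unchanged, so every $\Phi_l$ increases by at most $g(u,v)Z_{u,v}$. By (6) and (7),

$$\overline{\mathbb E}\Delta(\widetilde M^+,\widetilde M^-)\le Nr_m+N(1-r_m)\kappa=N\big(\kappa+(1-\kappa)r_m\big).$$

To bound $r_m$, let $T$ count the tails before the $m$th head. It has mean $m$ and variance $2m$, and $w(m,v)=\mathbb P[T<v]$. Hence

$$mr_m=\mathbb E(m-T)_+=\tfrac12\mathbb E|T-m|\le\sqrt{m/2}.$$

Also, $w(2,1)=1/4$ and $w(2,2)=1/2$, so $r_2=3/8$.

Resizing increases $\Delta$ by at most $(a-|W^+|)_++(|W^-|-a)_+$. Both sizes are $\mathrm{Poisson}(N)$, so this quantity has mean at most $|N-a|+\sqrt N$. Adding common messages leaves $\Delta$ unchanged. Therefore, for some fixed $j$, the mean of $\Delta(M^+,M^-)$, averaged also over the public string, is at most the right side of (5).

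**Part 5: The adversary.** Fix this $j$. In the positive execution, the adversary sees $M^+$ and the public string, and samples $M^-$ from its conditional law. In the negative execution it does the reverse. In both executions, the pair $(M^+,M^-)$ has the law produced by Algorithm 2.

Suppose that $\Delta(M^+,M^-)\le f$. The histograms $(M^-_l-M^+_l)_+$ and $(M^+_l-M^-_l)_+$ have equal size, at most $fk_l$. The adversary submits the first in the positive execution and the second in the negative execution. It fills the remaining quota with a fixed symbol. If $\Delta(M^+,M^-)>f$, it sends arbitrary messages.

Couple the two executions through $(M^+,M^-)$, with the same public string and analyzer coins. When $\Delta\le f$, the final views coincide, so the analyzer errs on coordinate $j$ in at least one execution. Robustness gives $\mathbb P[\Delta\le f]\le2\beta$. Thus $\mathbb E\Delta\ge(1-2\beta)f$, which proves (5). ∎

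### D. Proof of Theorem 4

Put $\Lambda_0=\epsilon+1+2\delta d$, and first let $p\ge n_0$. Fix the public string and all inputs except the $i$th. Let $P_x$ be the law of the view when that input is $x$, and let $\bar P$ be the average of $P_x$ over $x\in\{\pm1\}^d$.

For $E=\{P_x>2e^\epsilon\bar P\}$, privacy gives

$$P_x(E)\le e^\epsilon\bar P(E)+\delta\le P_x(E)/2+\delta,$$

so $P_x(E)\le2\delta$. Since $P_x\le2^d\bar P$ everywhere,

$$\mathrm{KL}(P_x\|\bar P)\le\epsilon+\ln2+2\delta d\ln2\le\Lambda_0 .$$

The inputs are independent, so $I_p\le\sum_iI(X_i;M\mid X_{-i})\le p\Lambda_0$.

For $p<n_0$ we have $I_p\le pd$. By (9),

$$\Lambda(q)=\mathbb E\frac{I_{Q+1}}{Q+1}\le\Lambda_0+d\,\mathbb P[Q<n_0].$$

For the other bound, let $p\ge1$ and take $G=\lceil n_0/p\rceil$ independent groups of $p$ workers. Given their merged view, the $G$ separate views are specified by assigning each of the $GpK$ messages to a group. Hence

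$$GI_p\le I_{Gp}+GpK\ln G .$$

As $Gp\ge n_0$, this gives $I_p/p\le\Lambda_0+K\ln(1+n_0/p)$. Apply (9), Jensen's inequality and $\mathbb E[1/(Q+1)]\le1/q$ to conclude that $\Lambda(q)\le\Lambda_0+K\ln(1+n_0/q)$. ∎

### E. Proof of Theorem 5

Let $\kappa^*=\psi^{-1}(\rho)$. The claimed limit equals $\kappa^*/(1+\kappa^*)$.

*Achievability.* There is nothing to prove if $\rho=0$. Otherwise $d=n_0^{o(1)}$ and $D\sim\ln n_0/\rho$. Fix $\kappa'\in(0,\kappa^*)$, and take $\eta=1/\ln n_0$ and $t=\lfloor(1-\kappa')D/2\rfloor$.

Use $\min\{\epsilon,1\}$ in (4). Its left side is $(\psi(\kappa')/\rho+o(1))\ln n_0$, and its right side is $(1-o(1))\ln n_0$. Since $\psi(\kappa')<\rho$, BSPS is eventually private.

Moreover, $1-\gamma\to\kappa'$ and $\sqrt{2n\ln(2d/\beta)}=o(n)$. By Theorem 2, BSPS eventually tolerates $\lfloor bn\rfloor$ workers for every fixed $b$ with $b<\kappa'(1-b)$. It has $K=s$, so it is allowed in both cases. Let $\kappa'\uparrow\kappa^*$.

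*Converse.* Consider a private protocol that tolerates $f$ workers. Put $a=n-f>n/2$ and $q=2a/m$, so that $N=a$. Then (5) implies

$$(1-2\beta)\frac fa\le\kappa+\frac1{\sqrt{2m}}+\frac1{\sqrt a}.\tag{10}$$

In case (i), take $m=\lfloor a/n_0\rfloor\to\infty$. Then $2n_0\le q\le4n_0$, and Chebyshev's inequality gives $\mathbb P[Q<n_0]\le4/q$. Theorem 4 yields $\Lambda(q)=o(d)$. Since $s\ln(q+1)/d\to\rho$ and $(\ln s)/q\to0$, we have $\kappa\to\kappa^*$. Thus $f/a\le\kappa^*+o(1)$.

In case (ii), fix an integer $G\ge1$ and take $m=G\lceil n/n_0\rceil$. Then $n_0/(2G)\le q\le2n_0/G$. Theorem 4 yields

$$\Lambda(q)\le o(d)+K_{\max}\ln(1+2G)=o(d).$$

Again $\kappa\to\kappa^*$, so $f/a\le\kappa^*+(2G)^{-1/2}+o(1)$. Let $G\to\infty$.

In both cases $\limsup f/n\le\kappa^*/(1+\kappa^*)$. ∎

### F. Proof of Corollary 1

For the upper bound, choose $a$, $m$ and $q$ as in case (i) above. Since $d\ge\ln n_0$ is large and $n\ge dn_0$, we have $m\ge d/4$ and $a\ge d$. Theorem 4 gives

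$$\Lambda(q)\le\epsilon+1+2\delta d+4d/q=O(1).$$

Also $(\ln s)/q\le1/d$. Using $\psi^{-1}(\rho)\le\sqrt{2\rho}$ in (10), we obtain $f/n=O(\sqrt{s\ln n_0/d})$.

For the lower bound, note that $\ln n_0\le D\le2d/s$ and $s(D+1)\le3d\le3\sqrt{n_0}$. Take $\eta=1/2$. For large $n_0$, the right side of (4) is at least $\frac14\ln n_0$. Set

$$\kappa'=\tfrac12\sqrt{\ln n_0/D},\qquad t=\lceil(1-\kappa')D/2\rceil .$$

Since $\kappa'D\ge4$ for large $n_0$, we have $\kappa'/2\le1-2t/D\le\kappa'$. The left side of (4) is then at most $D\kappa'^2=\frac14\ln n_0$, so BSPS is private.

Finally, $1-\gamma\ge\kappa'/4$ and $\kappa'n\ge\frac12\sqrt{nn_0}$. Hence $\sqrt{2n\ln(2d/\beta)}=o(\kappa'n)$. By Theorem 2, BSPS tolerates $f=\lfloor\kappa'n/16\rfloor$ workers, which is $\Omega(n\sqrt{s\ln n_0/d})$. ∎

### G. Proof of Corollary 2

Take $a=n_0=n-f$, $m=2$ and $q=a+a^{2/3}$, so that $N=q$. Chebyshev's inequality gives $\mathbb P[Q<n_0]\le q/a^{4/3}\to0$. By Theorem 4, $\Lambda(q)=o(d)$. The assumptions on $s$ then give $\kappa\to0$.

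Since $r_2=3/8$, inequality (5) yields $f\le(3/8+o(1))(n-f)$. This is equivalent to $f/n\le3/11+o(1)$. ∎
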